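# A depth barrier for input-independent layer convexifications of bias-free binarized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Gómez described the convex hull of a single binarized neuron and used it to certify robustness. We ask how much can be gained by convexifying several neurons of a layer together. We work in their model: fully connected layers, weights ±1, no biases, and hulls taken over all binary inputs of a layer. Suppose that the widths are sufficiently large, are at most $N$, and grow by at most a constant factor per layer. We prove that, for *every* choice of weights, even the exact convex hulls of entire layers cannot certify two inputs in different classes at radius $32N^3(1+\gamma)^{-s}$, where $s$ is the depth and $\gamma>0$ is a constant. For width $n$ and groups of $o(n)$ neurons, no network is certified beyond radius $n(1/2+o(1))^s$, while the single-neuron hull certifies every radius below $n2^{-s}$ on a suitable network. Groups of linear size can improve on the base $1/2$.

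## 1. Introduction

Binarized neural networks (BNNs) [6] have weights and activations in $\mathbb B:=\{-1,1\}$, which makes them cheap to store and evaluate. Verifying their robustness is a hard discrete problem. A common approach replaces the activation functions with convex sets and optimizes over the resulting relaxation.

Han and Gómez [5] found the smallest such set for one neuron. Their relaxation is much stronger than the big-$M$ formulation, but in their experiments the gain fades as layers are added. Two remedies suggest themselves. One is to convexify several neurons together, as Lubczyk and Neto [10] did for pairs. The other is to train the network so that it is easy to certify.

This paper shows that the two remedies, even when combined, cannot overcome depth. For networks of width $n$, the largest depth at which two classes can be certified against one flipped bit is $(1+o(1))\log_2 n$ for the single-neuron hull. It is the same for groups of $o(n)$ neurons, and it is still $O(\log n)$ for the exact hulls of entire layers.

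## 2. Preliminaries

This section defines the relaxations, reviews earlier barriers and summarizes the results.

**2.1. Notation.** We write $[n]=\{1,\dots,n\}$ and $Q_n=[-\frac12,\frac12]^n$, and $\mathbf 1$ is the all-ones vector. The function $\operatorname{sign}$ acts componentwise, with $\operatorname{sign}(0)=1$. The rows of a matrix $W$ are $w_j$, and $W_J$ consists of the rows indexed by $J$. We use $\langle X,Y\rangle$ for the trace inner product and $X^{\circ p}$ for the entrywise power. The standard normal density is $\phi$, and $\Psi(u)=2\int_0^u\phi$.

**2.2. BNNs and their relaxations.** As in [5], a BNN with $s$ hidden layers has weights $W^l\in\mathbb B^{m_l\times m_{l-1}}$ and computes
$$y^l=\operatorname{sign}(W^ly^{l-1}),\qquad l\in[s],$$
from an input $y^0\in\mathbb B^{m_0}$. The class scores are $W^{s+1}y^s$. There are at least two classes, and $W^{s+1}$ may be any real matrix.

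For $W\in\mathbb B^{m\times n}$, define
$$P(W)=\operatorname{conv}\{(y,\operatorname{sign}(Wy)):y\in\mathbb B^n\},$$
$$P_k(W)=\{(y,t):(y,t_J)\in P(W_J)\ \text{ for all } J\subseteq[m],\ 1\le|J|\le k\}.$$
Thus $P_1$ is the relaxation of [5], and $P_2$ imposes the hulls of all pairs. Every convex set that contains the graph of the layer contains $P(W)$.

For an input $\xi\in\mathbb B^{m_0}$, let $R(\xi,\epsilon)$ be the set of vectors $y^s$ for which there are $y^0,\dots,y^{s-1}$ with
$$\|y^0-\xi\|_1\le\epsilon,\qquad (y^{l-1},y^l)\in P(W^l)\quad\forall l\in[s].$$
Define $R_k(\xi,\epsilon)\supseteq R(\xi,\epsilon)$ in the same way from $P_k$. One flipped bit corresponds to $\epsilon=2$.

A relaxation *certifies* a class at $(\xi,\epsilon)$ if that class has the strictly largest score throughout the corresponding set. Ties are accepted in [5]. This does not move the thresholds below, provided the competing class wins strictly on some input, because the relaxed bound on the score difference is concave and nondecreasing in $\epsilon$.

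**2.3. Known limits of convex relaxations.** For ReLU networks, Salman et al. [16] identified a barrier for single-neuron relaxations. Baader et al. [1] showed that the triangle relaxation is inexact on every network that computes the maximum of two numbers.

The closest work is that of Mao, Zhang and Vechev [11]. They construct particular networks on which optimal layerwise relaxations are inexact. They also show that every continuous piecewise linear function has a ReLU network on which such a relaxation gives exact bounds, so their barrier disappears under a good choice of network. Their hulls are adapted to the input region, unlike those considered here.

For BNNs, Kim and Luedtke [7] extend the hull of [5] to biases and zero weights, and add cuts that depend on the input. We are not aware of an earlier barrier for multi-neuron relaxations of BNNs that holds for all weights.

**2.4. Contributions.** In §3 we prove that exact layer hulls lose a factor exponential in the depth on every network with large widths and bounded growth. In §4 we determine the base of the exponential for groups of sublinear size. In §5 we give matching examples.

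To summarize these results, let $D_k(n)$ be the largest $s$ for which some BNN with $m_0=\dots=m_s=n$ has two inputs that $R_k$ certifies in different classes at $\epsilon=2$.

**Corollary 1.** *If $k=o(n)$, then $D_k(n)=(1+o(1))\log_2n$. For each $\alpha\in(0,1]$ there is $\delta>0$ such that, for large $n$ and $\alpha n\le k\le n$,*
$$(1+\delta)\log_2n\le D_k(n)\le O(\log n).$$

This compares the best network for each relaxation. On a given network, larger groups may still help considerably. The results are asymptotic, and our constants are too weak to say anything about the small networks tested in [5].

## 3. Convex hulls of entire layers

In this section we show that, after enough layers, the relaxation cannot tell any two inputs apart.

**Theorem 1.** *For every $\kappa\ge1$ there are $\gamma\in(0,1)$ and $n_0$ with the following property. Consider any BNN as in §2.2 whose widths $m_0,\dots,m_s$ lie in $[n_0,N]$ and satisfy $m_l\le\kappa m_{l-1}$. If*
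$$\epsilon\ge32N^3(1+\gamma)^{-s},$$
*then $R(\xi,\epsilon)\cap R(\xi',\epsilon)\ne\emptyset$ for all $\xi,\xi'\in\mathbb B^{m_0}$. In particular, no two inputs are certified in different classes.*

The main step is to show that the hull of every layer allows a strict contraction in the maximum norm.

**Proposition 1.** *For every $\kappa\ge1$ there are $\gamma\in(0,1)$ and $n_0$ such that the following holds for $n\ge n_0$, $m\le\kappa n$ and $W\in\mathbb B^{m\times n}$. For every $y\in Q_n$ there is $t$ with $(y,t)\in P(W)$ and $\|t\|_\infty\le(1-\gamma)/2$.*

If this failed, an average of the neurons would be uniformly close to a linear function. We rule that out with a random perturbation under which most neurons see, on average, less variance than under independent noise. Throughout this section,
$$q_1=\frac1{14\kappa},\qquad\beta=\frac{q_1^2}{128},\qquad q_0=\frac{\beta q_1}8 .$$

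**3.1. A perturbation with reduced variance.** We round Gaussian vectors to their signs, as in Nesterov [13].

**Lemma 1.** *Let $n\ge2/\beta$, $m\le\kappa n$ and $w_1,\dots,w_m\in\mathbb B^n$, and let $b$ be a probability vector on $[m]$. There are $q\in[q_0,q_1]$, a set $J\subseteq[m]$ with $b(J)\le q^2/64$, and a symmetric random vector $v\in\mathbb B^n$ such that*
$$\mathbb E\,vv^\top\preceq\frac2\beta I,\qquad\sum_{j\notin J}b_j\,\mathbb E(w_j\cdot v)^2\le(1-q)n.$$

*Proof.* Let $M=\sum_jb_jw_jw_j^\top$ and $D=M-I$. The matrix $D$ has zero diagonal. So if its positive eigenvalues sum to $\nu n$, its negative eigenvalues sum to $-\nu n$, and
$$\langle D,X\rangle\le\Lambda\nu n\qquad\text{whenever }0\preceq X\preceq\Lambda I.\tag{1}$$

Suppose that $0\preceq X\preceq\Lambda I$ and that the diagonal entries of $X$ are at most $1$. Then $0\preceq X^{\circ p}\preceq\Lambda I$ for all $p\ge1$, by the Schur product theorem applied to $\Lambda I-X$ and $X^{\circ(p-1)}$. Let $\Sigma$ be obtained by raising the diagonal entries of $X$ to $1$, and let $v$ be the sign of a centered Gaussian vector with covariance $\Sigma$. The arcsine formula gives
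$$V:=\mathbb E\,vv^\top=\sum_{p\text{ odd}}\alpha_p\Sigma^{\circ p},\qquad\alpha_p>0,\quad\sum_p\alpha_p=1,\quad\alpha_1=\frac2\pi .$$
Hence $\frac2\pi X\preceq V\preceq(\Lambda+1)I$. Moreover, $\sum_jb_j\mathbb E(w_j\cdot v)^2=n+\langle D,V\rangle$. It remains to choose $X$.

*Case 1: $\nu\ge4q_0$.* Let $X$ be the orthogonal projector onto the negative eigenspace of $D$, so $\Lambda=1$. Since $D$ has zero diagonal, $\langle D,\Sigma^{\circ p}\rangle=\langle D,X^{\circ p}\rangle$. This equals $-\nu n$ for $p=1$, and is at most $\nu n$ for the other $p$ by (1). Thus
$$\langle D,V\rangle\le(1-4/\pi)\nu n\le-q_0n,$$
and we take $q=q_0$ and $J=\emptyset$.

*Case 2: $\nu<4q_0=\beta q_1/2$.* From $b_jn\le\|M\|\le1+\nu n$ we get $b_j\le\beta$ for all $j$. Add indices to $J$ in decreasing order of $b_j$ until $b(J)\ge\beta$. Then $b(J)\le2\beta=q_1^2/64$ and $b(J)/|J|\ge1/m$.

The matrix $M_J=\sum_{j\in J}b_jw_jw_j^\top/b(J)$ has unit diagonal and rank at most $|J|$, and $M_J\preceq M/\beta$. Obtain $X\preceq M_J$ by capping the eigenvalues of $M_J$ at $\Lambda=1/\beta$. Monotonicity of eigenvalues gives $\operatorname{tr}(M_J-X)\le\nu n/\beta\le n/2$. Therefore
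$$\sum_{j\in J}b_j\mathbb E(w_j\cdot v)^2=b(J)\langle M_J,V\rangle\ge\frac2\pi b(J)\operatorname{tr}X^2\ge\frac2\pi\,\frac{b(J)}{|J|}\,\frac{n^2}4\ge\frac n{2\pi\kappa}\ge2q_1n.$$
By (1), the sum over all $j$ is at most $n+2\nu n/\beta\le(1+q_1)n$. Subtracting proves the claim with $q=q_1$. $\square$

**3.2. Contraction in one layer.** We now use this perturbation to test a separating inequality.

*Proof of Proposition 1.* Put $r=\sqrt{q_0}/2$ and $\gamma=rq_0^2/300$. By convexity it suffices to treat the vertices of $Q_n$. After changing the signs of columns of $W$, we may assume $y=\frac12\mathbf 1$.

Suppose that no suitable $t$ exists. Strict separation gives $a\in\mathbb R^m$, $c\in\mathbb R^n$ and $d\in\mathbb R$ such that
$$f(z):=a\cdot\operatorname{sign}(Wz)\ge c\cdot z-d\quad\forall z\in\mathbb B^n,\qquad c\cdot\mathbf 1-2d>(1-\gamma)\|a\|_1.\tag{2}$$
Here $a\ne0$, since $\frac12\mathbf 1$ lies in the cube. Normalize so that $\|a\|_1=1$.

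*Step 1: $f$ is nearly linear after smoothing.* For $x\in Q_n$, let $Y\in\mathbb B^n$ have independent coordinates and mean $x$. By the Berry–Esseen theorem, $\mathbb Ef(Y)$ differs from
$$G(x)=\sum_ja_j\Psi\Bigg(\frac{w_j\cdot x}{\sqrt{n-\|x\|_2^2}}\Bigg)$$
by $O(n^{-1/2})$, with an absolute constant. Choose $n_0$ so that this error and $\sqrt{2/(\beta n)}$ are both at most $\gamma$.

Then $G(x)\ge c\cdot x-d-\gamma$, and $x=0$ gives $d\ge-\gamma$. Taking $z=\mathbf 1$ in (2) gives
$$1-\gamma+d<c\cdot\mathbf 1-d\le f(\mathbf 1)\le1.$$
Consequently $|d|\le\gamma$, $f(\mathbf 1)\ge1-2\gamma$ and $|c\cdot\mathbf 1-1|\le3\gamma$. Since $G$ is odd, $|G(x)-c\cdot x|\le2\gamma$ on $Q_n$.

Let $K_j=w_j\cdot\mathbf 1/\sqrt n$. Because $f(\mathbf 1)\ge1-2\gamma$, the indices with $a_jK_j<0$ satisfy $\sum|a_j|\le\gamma$. Delete these terms from $G$, along with those having $a_j=0$. Then replace $(a_j,w_j)$ by $(-a_j,-w_j)$ whenever $a_j<0$, which does not change $G$. Now all $a_j>0$, all $K_j\ge0$, and $|G(x)-c\cdot x|\le3\gamma$ on $Q_n$. Hence
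$$|\mathbb E\,G(x)-\rho|\le5\gamma\qquad\text{for every random }x\in Q_n\text{ with }\mathbb Ex=\rho\mathbf 1.\tag{3}$$

*Step 2: a distribution that violates (3).* Let $A=G(r\mathbf 1)$, so that $A\ge r-5\gamma>0$ by (3). Apply Lemma 1 to the probability vector
$$b_j=\frac{a_j}A\,\Psi\Big(\frac{rK_j}{\sqrt{1-r^2}}\Big)$$
to obtain $q$, $J$ and $v$. Set
$$\theta=\frac{\sqrt q}2,\qquad\rho=r\sqrt{1-\theta^2},\qquad\sigma^2=(1-\theta^2)(1-r^2),\qquad x=\rho\mathbf 1+\theta v.$$
Then $x\in Q_n$, $\mathbb Ex=\rho\mathbf 1$ and $n-\|x\|_2^2=n\sigma^2-2\rho\theta\,\mathbf 1\cdot v$.

For every $u$, the function $\lambda\mapsto\Psi(u/\sqrt\lambda)$ is $1$-Lipschitz on $\lambda\ge3/4$. Also $\mathbb E|\mathbf 1\cdot v|/n\le\sqrt{2/(\beta n)}\le\gamma$. Writing $u_j=w_j\cdot v/\sqrt n$, we get
$$\mathbb E\,G(x)+\gamma\ge\sum_ja_j\,\mathbb E\,\Psi\Big(\frac{\rho K_j+\theta u_j}\sigma\Big).$$

For $h\ge0$ and any real $u$,
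$$\frac{\Psi(h+u)+\Psi(h-u)}2=e^{-u^2/2}\int_{-h}^h\phi(z)\cosh(uz)\,dz\ge e^{-u^2/2}\,\Psi(h).$$
Each $u_j$ is symmetric, and $\rho/\sigma=r/\sqrt{1-r^2}$. It follows that
$$\mathbb E\,G(x)+\gamma\ge A\sum_{j\notin J}b_j\,\mathbb E\,e^{-\theta^2u_j^2/(2\sigma^2)}\ge A\Big(1-\frac{q^2}{64}-\frac q8\cdot\frac{1-q}{\sigma^2}\Big).$$
Since $\sigma^2\ge(1-q/4)^2\ge1-q/2$, we have $(1-q)/\sigma^2\le1-q/2$. Thus
$$\mathbb E\,G(x)\ge r\Big(1-\frac q8+\frac{3q^2}{64}\Big)-6\gamma .$$
On the other hand, (3) gives $\mathbb E\,G(x)\le\rho+5\gamma\le r(1-q/8)+5\gamma$. Hence $11\gamma\ge3rq_0^2/64$, which contradicts the choice of $\gamma$. $\square$

**3.3. Merging two trajectories.** Contraction brings two points exponentially close together. The next lemma lets the last layer make them equal.

**Lemma 2.** *Let $W\in\mathbb B^{m\times n}$ with $m\le\kappa n$, where $n$ is sufficiently large in terms of $\kappa$ and $m,n\le N$. If $\|e\|_\infty\le N^{-2}$, then there are $(u,t),(u',t)\in P(W)$ with $u-u'=e$.*

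*Proof.* For arbitrary $a,c,d$, put $f(y)=a\cdot\operatorname{sign}(Wy)$ and $E=\max_{y\in\mathbb B^n}|f(y)-c\cdot y-d|$. The support function of $P(W)-P(W)$ at $(c,-a)$ is $\min_d2E$. So it suffices to prove $\|c\|_1\le2N^2E$.

If $n$ is odd, then $f$ is odd, and setting $d=0$ does not increase $E$. If $n$ is even, append $1$ to each row of $W$ and append $d$ to $c$. The new function $f(y)-c\cdot y$ is odd, and it equals the old error when $y_{n+1}=1$. For large $N$ it is therefore enough to prove $\|c\|_1\le3n\sqrt m\,E$ when $n=2r+1$ and $d=0$. After merging terms, we may assume that no two rows are equal or opposite.

Let $h$ be the majority function on $\mathbb B^n$. For $|T|=2i+1$, its Fourier coefficients satisfy [14, Theorem 5.19]
$$|\hat h(T)|=4^{-r}\binom{2r}r\binom ri\Big/\binom{2r}{2i}.$$
We have $\binom{2r}r\ge4^r/n$ and $\binom{2r}r\ge\binom{2r}{2i}$. Vandermonde's identity and log-concavity give $\binom{2r}{2i}\le n\binom ri^2$. Together these yield $\hat h(T)^2\ge2^{1-n}/n^2$.

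Now $\hat f(T)=\hat h(T)A_T$, where $A_T=\sum_ja_j\prod_{i\in T}w_{ji}$. Orthogonality gives $\sum_{|T|\text{ odd}}A_T^2=2^{n-1}\|a\|_2^2$. The singletons contribute at most $nm\|a\|_2^2\le2^{n-2}\|a\|_2^2$ to this sum. Hence
$$E^2\ge\sum_{|T|\ge3}\hat f(T)^2\ge\frac{\|a\|_2^2}{2n^2},$$
and $\|c\|_1\le\|a\|_1+E\le3n\sqrt m\,E$. $\square$

*Proof of Theorem 1.* If $\epsilon\ge m_0$, both trajectories can start at $0$. Otherwise, start them at $(1-\epsilon/m_0)\xi$ and $(1-\epsilon/m_0)\xi'$. Let
$$s_1=\lceil\log_{1+\gamma}(m_0/\epsilon)\rceil,\qquad s_2=\lceil\log_{1+\gamma}(4N^2)\rceil .$$
The hypothesis on $\epsilon$ gives $s\ge s_1+s_2+1$. For the layer under consideration, $n$ denotes its number of inputs and $t(y)$ denotes the output supplied by Proposition 1.

*The first $s_1$ layers.* Suppose $\|y\|_\infty\le1-p$ with $0<p\le\frac12$. Put $z=y/(1-p)$, so that $y=(1-2p)z+2p(z/2)$. Combine any feasible output for $z$ with $t(z/2)$ in these proportions. This gives a feasible output for $y$ of maximum norm at most
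$$1-2p+p(1-\gamma)=1-(1+\gamma)p.$$
After $s_1$ layers, both trajectories therefore have maximum norm at most $\frac12$.

*The following layers, except the last.* Let $y,y'\in Q_n$ and $\Delta=\|y-y'\|_\infty\le1$. Both points lie in a subcube of $Q_n$ of side $\Delta$. So
$$y=(1-\Delta)\bar y+\Delta u,\qquad y'=(1-\Delta)\bar y+\Delta u'$$
for some $\bar y,u,u'\in Q_n$. The outputs $(1-\Delta)t(\bar y)+\Delta t(u)$ and $(1-\Delta)t(\bar y)+\Delta t(u')$ have norm at most $\frac12$ and distance at most $(1-\gamma)\Delta$. There are at least $s_2$ such layers, so the distance falls to at most $1/(4N^2)$.

*The last layer.* Apply Lemma 2 with $e=4(y-y')$. The point $\bar y=(4y-u)/3=(4y'-u')/3$ lies in $[-1,1]^n$, so it has a feasible output $\bar t$. Then $(3\bar t+t)/4$ is a feasible output for both $y$ and $y'$. $\square$

## 4. Convex hulls of groups of neurons

For groups of sublinear size, we can remove the polynomial factor and identify the base of the exponential.

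**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider any BNN as in §2.2 with $m_l\ge4C^2k$ for $0\le l<s$. If*
$$\epsilon\ge m_0\prod_{l=0}^{s-1}\Big(\frac12+C\sqrt{\frac k{m_l}}\Big),$$
*then $0\in R_k(\xi,\epsilon)$ for every input $\xi$. In particular, no class is certified.*

The groups overlap, so one point must satisfy all their hulls exactly. For each group, we find fractional inputs that can be rounded to binary ones without changing any activation.

**4.1. Points far from all thresholds.** The case $r=1$ of the next lemma follows from Ball's plank theorem [2]. For the Euclidean ball and zero shifts, the analogous bound follows from the strong polarization inequality [3, 12]. We need the cube and arbitrary shifts. Our proof adapts the method of maximizing a polynomial from [4, 15, 20].

**Lemma 3.** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge128k$, $w_1,\dots,w_k\in\mathbb B^n$ and $b\in\mathbb R^k$. There is $\tilde x\in[-1,1]^n$ such that, for every $r\in[k]$, the $r$-th smallest of the numbers $|b_j+w_j\cdot\tilde x|$ is at least $c_0n\sqrt r/k$.*

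*Proof.* On $\mathbb R^{n+1}$ define $L_j(x)=e^3b_jx_0+\sum_{i=1}^nw_{ji}x_i$ and
$$H(\varphi)=(\sin\varphi_0)^{kn}\prod_{i=1}^n(\cos\varphi_i)^k\prod_{j=1}^kL_j(\sin\varphi)^n,$$
where $\sin$ acts componentwise. Let $\varphi$ maximize $|H|$, and put $x=\sin\varphi$ and $\omega_i=|\cos\varphi_i|$. No factor of $H$ vanishes at $\varphi$.

Given $v$ with $|v_i|=\omega_i$, choose $h\in\mathbb B^{n+1}$ with $v_i=h_i\cos\varphi_i$. The trigonometric polynomial $T(\theta)=H(\varphi+\theta h)$ has degree at most $3kn$, and its modulus on the real line is largest at $0$. By the maximum principle, $|T(\mathrm i\tau)|\le e^{3kn\tau}|T(0)|$ for $\tau>0$.

We have $\sin(\varphi+\mathrm i\tau h)=x\cosh\tau+\mathrm iv\sinh\tau$. The squared moduli of the sine and cosine factors of $H$ become $x_0^2+\sinh^2\tau$ and $\omega_i^2+\sinh^2\tau$. Taking logarithms, and using $\cosh\tau\ge1$ and $\sinh\tau\ge\tau$, gives
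$$\frac1k\sum_{j=1}^k\log\Big(1+\frac{\tau^2L_j(v)^2}{L_j(x)^2}\Big)+\log\Big(1+\frac{\tau^2}{x_0^2}\Big)+\frac1n\sum_{i=1}^n\log\Big(1+\frac{\tau^2}{\omega_i^2}\Big)\le6\tau.\tag{4}$$
Setting $\tau=1$ shows that $|x_0|\ge e^{-3}$, and that the set $I=\{i\in[n]:\omega_i\ge e^{-6}\}$ has at least $n/2$ elements.

Let $J$ index the $r$ smallest values of $|L_j(x)|$, and let $\mu$ be the largest of these. Take independent uniform signs $\sigma_j$ and independent variables $U_i$ uniform on $[-4\sqrt r,4\sqrt r]$. Set $v_0=\omega_0$ and
$$v_i=\omega_i\operatorname{sign}\Big(U_i+\sum_{j\in J}\sigma_jw_{ji}\Big),\qquad i\in[n].$$
Fix $j\in J$, let $g_i=\sum_{j'\in J\setminus\{j\}}\sigma_{j'}w_{j'i}$, and call $i$ *pivotal* if $|U_i+g_i|<1$. We expose the randomness in three stages.

- We have $\Pr(|g_i|>2\sqrt r)\le\frac14$. So with probability at least $\frac12$, at least $n/4$ indices $i\in I$ satisfy $|g_i|\le2\sqrt r$.
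- Given $g$, these indices are pivotal independently, each with probability $1/(4\sqrt r)$. The expected number is at least $n/(16\sqrt r)\ge8$. By Chebyshev's inequality, at least $n/(32\sqrt r)$ of them are pivotal with probability at least $\frac12$.
- Almost surely $L_j(v)=Z+\sigma_j\sum_{i\text{ pivotal}}\omega_i$, where $Z$ does not depend on $\sigma_j$. So for at least one value of $\sigma_j$, the number $|L_j(v)|$ is at least this sum.

Thus $|L_j(v)|\ge e^{-6}n/(32\sqrt r)$ with probability at least $\frac18$. Taking expectations in (4) with $\tau=r/k$ gives
$$\log\Big(1+\frac{e^{-12}n^2r}{1024\,k^2\mu^2}\Big)\le48,$$
so $\mu\ge e^{-30}n\sqrt r/(32k)$. Finally, take $\tilde x=(x_1,\dots,x_n)/(e^3x_0)$. This point lies in the cube and satisfies $b_j+w_j\cdot\tilde x=L_j(x)/(e^3x_0)$, which proves the lemma with $c_0=e^{-33}/32$. $\square$

**4.2. Rounding without changing the activations.** The growth rate $\sqrt r$ in Lemma 3 matches the error in the following variant of Spencer's theorem [17]. We derive it by standard arguments in Appendix A.1. Plank arguments followed by rounding have also been used for slicing the hypercube [19].

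**Lemma 4.** *Let $w_1,\dots,w_k\in\mathbb B^n$. Every $x\in[-1,1]^n$ is a convex combination of points $y\in\mathbb B^n$ that satisfy $|w_j\cdot(y-x)|\le400\sqrt j$ for all $j$.*

*Proof of Theorem 2.* Let $C=\frac32\sqrt{401/c_0}$. Consider $W\in\mathbb B^{k\times n}$ with $n\ge4C^2k$. Put
$$\delta=\tfrac23C\sqrt{k/n}\le\tfrac13,\qquad\eta=\frac{1-3\delta}2=\frac12-C\sqrt{k/n}.$$
We claim that
$$(\eta z,0)\in P(W)\qquad\forall z\in[-1,1]^n.\tag{5}$$

Let $z\in\mathbb B^n$. Apply Lemma 3 with $b_j=(1-\delta)w_j\cdot z/\delta$, and put $x=(1-\delta)z+\delta\tilde x$. After reordering the rows,
$$|w_j\cdot x|\ge|w_j\cdot\delta x|\ge\delta^2c_0n\sqrt j/k>400\sqrt j.$$
With $t=\operatorname{sign}(Wx)$, Lemma 4 shows that $(x,t)$ and $(-\delta x,-t)$ both lie in $P(W)$. So does their midpoint $((1-\delta)x/2,\,0)$.

Since $z_ix_i\ge1-2\delta$, the choice $z=\operatorname{sign}(c)$ shows that the support function of $\{u:(u,0)\in P(W)\}$ at any $c$ is at least $\frac12(1-\delta)(1-2\delta)\|c\|_1\ge\eta\|c\|_1$. This proves (5). Repeating rows extends it to groups of fewer than $k$ neurons.

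Let $\xi^0=\xi,\xi^1,\dots,\xi^s$ be the true activations, and let $\eta_l=\frac12-C\sqrt{k/m_l}$. The point in (5) does not depend on the group, so $(\eta_{l-1}\xi^{l-1},0)\in P_k(W^l)$. Define $\pi_s=1$, $\pi_{l-1}=(1-\eta_{l-1})\pi_l$ and $y^l=(1-\pi_l)\xi^l$. Then
$$(y^{l-1},y^l)=(1-\pi_l)(\xi^{l-1},\xi^l)+\pi_l(\eta_{l-1}\xi^{l-1},0)\in P_k(W^l).$$
Moreover, $y^s=0$ and $\|y^0-\xi\|_1=\pi_0m_0\le\epsilon$. $\square$

## 5. Examples

We now show that the bounds are tight, and that the restrictions of the model matter. All networks in this section have two classes, with scores $\mathbf 1\cdot y^s$ and $-\mathbf 1\cdot y^s$.

**Example 1.** Let all hidden weights equal $1$, and let $\bar y^l$ be the average of the entries of $y^l$. The inequalities $2\bar y^{l-1}-1\le y^l_j\le2\bar y^{l-1}+1$ are valid for a single neuron. They give $1\mp\bar y^s\le2^s(1\mp\bar y^0)$. Hence $R_1$ certifies $\mathbf 1$ and $-\mathbf 1$ in different classes whenever $\epsilon<m_02^{-s}$.

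The base $\frac12$ can be beaten once the groups have linear size. The construction is given in Appendix A.2.

**Proposition 2.** *For every $\alpha\in(0,1]$ there is $A\in(1,2)$ such that the following holds for all large $n$, all $k\ge\alpha n$ and all $s$. On some BNN with $m_0=\dots=m_s=n$, the relaxation $R_k$ certifies $\mathbf 1$ and $-\mathbf 1$ in different classes whenever $\epsilon<nA^{-s}$.*

*Proof of Corollary 1.* Set $\epsilon=2$. The upper bounds follow from Theorem 2 and from Theorem 1 with $\kappa=1$. The lower bounds follow from Example 1 and Proposition 2. $\square$

**Example 2.** Theorem 1 fails if zero weights are allowed, because a layer can then be the identity. It also fails if biases are allowed. The layer $t_j=\operatorname{sign}(\mathbf 1\cdot y+n-2j)$, $j\in[n]$, satisfies $\mathbf 1\cdot t=\mathbf 1\cdot y$, so its hull certifies $\pm\mathbf 1$ for every $\epsilon<n$ at every depth.

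Neither theorem covers relaxations that use $\xi$ and $\epsilon$ when convexifying, or that couple several layers. In Example 1, for instance, fixing the neurons that are constant on the ball certifies every $\epsilon<m_0$. Thus a verifier for deep networks satisfying the hypotheses of Theorem 1 needs input-dependent information, as in [7], or a tighter coupling of the layers.

## Appendix A. Remaining proofs

**A.1. Proof of Lemma 4.** We use the partial coloring lemma [9, Theorem 4], with its tolerance removed by compactness. It states the following. Let $v_j\in\mathbb R^p$, $x^0\in[-1,1]^p$ and $\lambda_j\ge0$, with $\sum_je^{-\lambda_j^2/16}\le p/16$. Then some $x\in[-1,1]^p$ has at least $p/2$ coordinates in $\mathbb B$ and satisfies $|v_j\cdot(x-x^0)|\le\lambda_j\|v_j\|_2$ for all $j$.

Take $\lambda_j=0$ for $j\le p/32$, and $\lambda_j=12(j/p)^{1/4}$ otherwise. The hypothesis holds because
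$$\frac p{32}+p\int_0^\infty e^{-9\sqrt u}\,du=\frac p{32}+\frac{2p}{81}\le\frac p{16}.$$
Given $T\subseteq[n]$, start from $0\in\mathbb R^T$ and apply the lemma repeatedly to the coordinates not yet in $\mathbb B$. Their number $p$ at least halves at each step. The value of row $j$ changes only when $p<32j$, and then by at most $12(jp)^{1/4}$. Summing the geometric series, we obtain $\chi\in\mathbb B^T$, extended by zeros, with $|w_j\cdot\chi|\le200\sqrt j$ for all $j$.

We finish with the bitwise rounding of [8]. Suppose $(x+\mathbf 1)/2\in2^{-L}\mathbb Z^n$ with $L\ge1$, and let $T$ be the set of its coordinates that are odd multiples of $2^{-L}$. Then $x$ is the average of the points $x\pm2^{1-L}\chi$. These lie in the cube and satisfy the same condition with $L-1$ in place of $L$. Iterating reaches $\mathbb B^n$, with total error at most $400\sqrt j$ in row $j$. General $x$ follows by taking limits. $\square$

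**A.2. Proof of Proposition 2.** For $y\in\mathbb B^n$, let $h(y)$ be the number of entries equal to $-1$. We construct $W\in\mathbb B^{n\times n}$ with at most $\alpha n$ distinct rows such that
$$\#\{j:w_j\cdot y\le0\}\le A\,h(y)\qquad\forall y\in\mathbb B^n.\tag{6}$$
This suffices. Pair hulls force equal rows to have equal outputs, and one group contains all distinct rows, so $P_k(W)=P(W)$. Applying (6) to $y$ and to $-y$ shows that $\sum_j(1\mp t_j)\le A\sum_i(1\mp y_i)$ on $P(W)$. We then use $W$ in every layer and argue as in Example 1.

By [18, Theorem 4.4.5] there is an absolute constant $K\ge1$ with the following property: a matrix of size at most $n\times n$, with independent centered entries in $[-1,1]$, has spectral norm at most $K\sqrt n$ with probability $1-o(1)$.

Put $\theta=24K$ and $r=\lfloor\alpha n/144\rfloor$. For $j\in[r]$ and $i\in[n]$, independently let $(e_{ji},v_{ji})=(1,0)$ with probability $\theta/\sqrt n$. Otherwise let it be $(0,1)$ or $(0,-1)$, with equal probability. The $j$-th *pair* consists of the two rows $e_j\pm v_j\in\mathbb B^n$. Call the pair *good* if both rows have sum at least $\theta\sqrt n/2$.

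For a small constant $\zeta=\zeta(\alpha)>0$, the following statements hold with probability $1-o(1)$.

1. *At least $3r/4$ pairs are good.* By Chebyshev's inequality, each pair is good with probability at least $15/16-o(1)$, and the pairs are independent.

2. *For every $y$, at most $h(y)$ rows of good pairs satisfy $w\cdot y\le0$.* The matrices $(e_j+v_j)_j$ and $(e_j-v_j)_j$ each have norm at most $2K\sqrt n+\theta\sqrt r\le\theta\sqrt n/6$. Every row being counted has $|w\cdot(y-\mathbf 1)|\ge\theta\sqrt n/2$, and $\|y-\mathbf 1\|_2^2=4h(y)$. So the count is at most $\frac{32}{36}h(y)$.

3. *For every $y$ with $h(y)\le(\frac12+\zeta)n$, fewer than $r/2$ pairs have both rows nonpositive at $y$.* Both rows are nonpositive exactly when $|v_j\cdot y|\le-e_j\cdot y$. The variable $e_j\cdot y$ has mean at least $-2\zeta\theta\sqrt n$ and variance at most $\theta\sqrt n$, so it is below $-3\zeta\theta\sqrt n$ with probability $o(1)$. By the Berry–Esseen theorem, $\Pr(|v_j\cdot y|\le3\zeta\theta\sqrt n)\le3\zeta\theta+o(1)$. For large $n$, the statement therefore fails with probability at most $2^n2^r(4\zeta\theta)^{r/2}$, which is $o(1)$ for small $\zeta$.

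Fix an outcome with all three properties. Let $W$ consist of the good pairs, padded with copies of the row $\mathbf 1$. It has at most $2r+1\le\alpha n$ distinct rows.

If $h(y)<n/2$, the left side of (6) is at most $h(y)$, by statement 2. If $n/2\le h(y)\le(\frac12+\zeta)n$, it is at most $n-r/4$, by statements 1 and 3. Otherwise it is at most $n$. For large $n$, inequality (6) thus holds with
$$A=\max\Big\{2-\frac\alpha{300},\ \frac2{1+2\zeta}\Big\}<2.\qquad\square$$
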